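\documentclass{amsart}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\widetilde h}
\newcommand{\FF}{\widetilde F}
\newcommand{\Ec}{\mathcal{E}_{\mathrm c}}
\newcommand{\Ed}{\mathcal{E}_{\mathrm d}}
\newcommand{\Bo}{B_{\mathrm{old}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Sharp Worst-Case Analysis of Smoothing Gradient Algorithms]
{Sharp Worst-Case Analysis of the Smoothing Gradient Flow and the Smoothing Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
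This paper studies the gradient flow and the gradient method applied to a smooth
approximation of a nonsmooth convex function while the smoothing parameter decreases.
Toyoda, Nishioka, and Tanaka bounded the final error of both systems in terms of the initial
distance, the strong convexity parameter $\sigma\ge0$, and the smoothing errors. For the flow,
the smallest possible bound in these data is determined exactly, for every non-increasing
schedule, every horizon, and every $\sigma\ge0$. For the gradient method, the earlier bound is
strictly improved for every schedule and every number of steps. The worst case of the method is
determined up to a factor $1+o(1)$ when the weighted smoothing errors are not summable, and up
to a constant otherwise. In the strongly convex case, the decay $\ee^{-\sigma t}$ is replaced by
$\ee^{-2\sigma t}$, which gives a polynomial gain in the number of iterations.
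\end{abstract}
\maketitle

\section{Introduction}
Smoothing makes gradient algorithms available for nonsmooth convex problems \cite{Ne05,Be17}.
A fixed smoothing parameter leaves a bias, so the parameter is usually driven to zero during
the run. The algorithm then descends a different function at each instant, and the analysis must
determine how much of the early approximation error survives in the final point.

Toyoda, Nishioka, and Tanaka \cite{TNT} treated this question for the two basic systems, the
smoothing gradient flow and its forward Euler scheme. Their main results (Theorems 2 and 3 of
\cite{TNT}) bound the error at time $T$ by
\begin{equation}\label{old}
\Bo=\Big(\frac{R^2}{2}+\beta\int_0^T\ee^{\sigma t}\mu(t)\dd t\Big)
\Big(\int_0^T\ee^{\sigma t}\dd t\Big)^{-1}.
\end{equation}
Here $R$ bounds the initial distance to a solution, $\sigma$ is the strong convexity parameter,
and $\beta\mu(t)$ bounds the approximation error at time $t$. To the author's knowledge,
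\eqref{old} is the best available bound for these systems under the assumptions of \cite{TNT}.
Smoothing algorithms with momentum have faster rates \cite{TD17,BB20}; they are different
systems and are not studied here.

When the objective does not change during the run, exact worst cases are known through
performance estimation \cite{DT14,THG17}. For the gradient method, they were obtained in
\cite{DT14,TV23} for convex functions and in \cite{Ki24} for strongly convex functions.
Exact last-iterate results also exist for the subgradient method \cite{ZG25} and for unbiased
gradient noise; see \cite{CR26}, which extends work of Grimmer and Shen. These results do not
cover a monotone family of approximations.

The contributions of this paper are the following.
\begin{enumerate}
\item The best possible replacement $W$ of \eqref{old} for the flow is found, for all schedules,
horizons, and $\sigma\ge0$ (Theorem~\ref{thm:flow}). It is given by a scalar boundary value
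problem and a maximization in two variables.
\item A closed-form bound strictly smaller than \eqref{old} is proved for both systems
(Corollary~\ref{cor:closed} and Theorem~\ref{thm:disc}). It discounts past errors at the rate
$2\sigma$ instead of $\sigma$.
\item For fixed smoothness parameters and every schedule tending to zero, the asymptotic worst
case of both systems is determined (Theorem~\ref{thm:asym}). For example, with
$\mu_k=\mu_0/(k+1)$ and $\sigma>0$, a rate $N^{-\gamma}$ with $\gamma<1$ in \eqref{old} is
improved to the sharp rate $N^{-\min\{2\gamma,1\}}$, with an extra logarithm at $\gamma=1/2$.
\end{enumerate}

The upper bounds use an average of \emph{future} tangent minorants. This device is in the
spirit of the performance estimation certificates above. It can be seen as a time reversal
(cf.\ \cite{KOPR23}) of the average of past iterates used by Zamani and Glineur \cite{ZG25}.
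The lower bounds assign orthogonal coordinates to different times, as is common in this
literature (e.g., \cite{CR26}).

\section{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $y_+=\max\{y,0\}$, and $|J|$ is the length of an
interval $J$.
\item $\mathcal O$, $\Theta$, and $\sim$ (ratio tending to one) refer to a growing horizon with
all other data fixed.
\item A \emph{$\sigma$-quadratic} is a function of the form $\frac\sigma2\|x\|^2+\text{affine}$.
Further, $m(t)=\int_0^t\ee^{-\sigma s}\dd s$.
\end{itemize}

\section{Problem Formulation}
The class of approximations is that of Definitions 1 and 2 of \cite{TNT}.
\begin{definition}\label{def}
Let $h:\R^{n_x}\to\R$ be convex and $\alpha,\beta>0$. A family $\hh(\cdot,\mu)$, $\mu>0$, is a
\emph{smooth approximation of $h$ with parameters $(\alpha,\beta)$} if each $\hh(\cdot,\mu)$ is
convex and $(\alpha/\mu)$-smooth, $\hh\le h\le\hh+\beta\mu$, and $-\beta\le\nabla_\mu\hh\le0$.
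\end{definition}
With $\hh(\cdot,0)=h$, the last two conditions give
\begin{equation}\label{lip}
0\le\hh(x,\mu')-\hh(x,\mu)\le\beta(\mu-\mu')\qquad(0\le\mu'\le\mu).
\end{equation}

The problem is to minimize $F=f+h$ under the following assumptions:
\begin{itemize}
\item $f$ is $\sigma$-strongly convex and $L$-smooth, where $0\le\sigma\le L$.
\item A smooth approximation $\hh$ of $h$ with parameters $(\alpha,\beta)$ is given, and
$\FF=f+\hh$.
\item $F$ has a minimizer $x^*$ within distance $R>0$ of the initial point.
\end{itemize}
The \emph{continuous-time system} is
\begin{equation}\label{flow}
\dot x(t)=-\nabla_x\FF(x(t),\mu(t))\qquad(0\le t\le T),
\end{equation}
where $\mu$ is positive, non-increasing, and right-continuous. It has a unique Lipschitz
solution, satisfying \eqref{flow} almost everywhere. The value $\mu(T)$ does not affect this
solution and is taken to be $\mu(T-)$. The \emph{discrete-time system} is
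\begin{equation}\label{euler}
x^{(k+1)}=x^{(k)}-s_k\nabla_x\FF(x^{(k)},\mu_k)\qquad(0\le k<N),
\end{equation}
where $\mu_k$ and $s_k$ are positive and non-increasing and $s_k\le1/L_k$,
$L_k=L+\alpha/\mu_k$. This includes the choice $s_k=1/L_k$ of \cite{TNT}. A timeline is attached
to \eqref{euler} by
\begin{equation}\label{time}
t_0=0,\qquad m(t_{k+1}-t_k)=s_k,\qquad \mu(t)=\mu_k\ \ (t_k\le t<t_{k+1}),\qquad T=t_N .
\end{equation}
Then $\eta_k:=\prod_{l<k}(1-\sigma s_l)^{-1}=\ee^{\sigma t_k}$ and
$\int_{t_k}^{t_{k+1}}\ee^{\sigma t}\dd t=\eta_{k+1}s_k$. Hence Theorem 3 of \cite{TNT} is exactly
\eqref{old} on this timeline.

For given $\sigma,L,\alpha,\beta,R$ and a given schedule, the \emph{worst-case errors} $\Ec$ and
$\Ed$ are the suprema of $F(x(T))-F(x^*)$ and $F(x^{(N)})-F(x^*)$, respectively. The suprema
are over all dimensions and all admissible $f$, $h$, $\hh$, and initial points.

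\begin{remark}\label{rem}
Two elementary facts are used below.
\begin{enumerate}
\item A function bounded in absolute value by $\delta$ with an $M$-Lipschitz gradient has
gradient norm at most $2\sqrt{M\delta}$. So \eqref{lip} makes $\nabla_x\hh$ continuous in
$\mu>0$, uniformly in $x$.
\item Suppose an instance has final error $E$ and is admissible, except that the last two
conditions of Definition~\ref{def} are replaced by \eqref{lip} with some $\beta'\ge\beta$. Then
the worst-case error is at least $(\beta/\beta')E$. Indeed,
$\delta^{-1}\int_1^{1+\delta}\hh(x,v\mu)\dd v$ is differentiable in $\mu$ and satisfies
Definition~\ref{def} with parameters $(\alpha,(1+\delta)\beta')$. Its trajectories converge to
the original one as $\delta\to0$, by item (1) and Gr\"onwall's inequality. Moreover, replacing
each function $\varphi(x)$ by $\vartheta\varphi(x/\sqrt\vartheta)$ preserves $\sigma,L,\alpha$,
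multiplies trajectories by $\sqrt\vartheta$, and multiplies $\beta'$ and $E$ by $\vartheta$.
\end{enumerate}
\end{remark}

\section{Main Results: Worst-Case Analysis}
Put $\eps(t)=\beta\mu(t)$ and $\eps(0-)=+\infty$. For a level $u>0$, let $\tau(u)$ be the length
of $\{t\in[0,T):\eps(t)>u\}$. For $t<T$, the conditions $t<\tau(u)$ and $u<\eps(t)$ are
equivalent. Define
\[
w(t)=\int_0^{T-t}\ee^{-2\sigma s}\dd s,\qquad
I(c)=\int_0^c\sqrt{w(\tau(u))}\dd u,\qquad
\bar\eps(t)=\frac1{\sqrt{w(t)}}\int_t^T\eps(s)\dd\big({-\sqrt{w(s)}}\big).
\]
The function $I$ is convex, and $\bar\eps(t)$ is an average of $\eps$ over $[t,T]$. Fubini's
theorem gives
\begin{equation}\label{Ieps}
I(c)=\sqrt{w(t)}\,\big(c-\bar\eps(t)\big)\qquad\text{if $t<T$ and $\eps(t)\le c\le\eps(t-)$}.
\end{equation}
In all proofs of upper bounds, $x^*=0$ and $F(x^*)=0$, and $E$ denotes the final error.

\subsection{Continuous-Time System}
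An approximation error can push the state away from $x^*$. The first lemma measures how far the
part of $\eps$ above a level $c$ can push it. For a Lipschitz function $y$ on $[0,T]$, set
\[
P[y](t)=y(t)\dot y(t)+\int_t^T\big(\dot y^2-\sigma y\dot y\big)\dd s .
\]
\begin{lemma}\label{lem:rad}
For every $c>0$, there is a Lipschitz function $\phi\ge R$ with
\begin{equation}\label{phi}
\phi(0)=R,\qquad
\dot\phi(t)=\int_{\{c<u<\eps(t)\}}\frac{\ee^{\sigma(\tau(u)-t)}}{\phi(\tau(u))}\dd u .
\end{equation}
It satisfies $P[\phi]=(\eps-c)_+$. Every Lipschitz $y$ with $|y(0)|\le R$ and
$P[y]\le(\eps-c)_+$ almost everywhere satisfies $|y(T)|\le\phi(T)$. In particular,
$\rho(c):=\phi(T)$ is well defined and non-increasing in $c$.
\end{lemma}
\begin{proof}
The integrated form of \eqref{phi} is a continuous self-map of the compact convex set of
non-decreasing functions starting at $R$ with Lipschitz constant at most
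$\eps(0)\ee^{\sigma T}/R$. Schauder's theorem gives $\phi$.

Let $Y$ be Lipschitz. Inserting \eqref{phi}, exchanging the integrals, and integrating
$(\ee^{-\sigma s}Y)'$ over $[t,\tau(u)]$ gives
\begin{equation}\label{adj}
\dot\phi(t)Y(t)+\int_t^T\dot\phi\,(\dot Y-\sigma Y)\dd s
=\int_{\{c<u<\eps(t)\}}\frac{Y(\tau(u))}{\phi(\tau(u))}\dd u .
\end{equation}
The choice $Y=\phi$ gives $P[\phi]=(\eps-c)_+$. Now let $Z=y^2/\phi^2$ and $Y=Z\phi$. Then
$y\dot y=\frac12\phi^2\dot Z+\dot\phi Y$ and
$\dot y^2-\dot\phi\dot Y=(\dot y-y\dot\phi/\phi)^2\ge0$. Hence \eqref{adj} and the hypothesis on
$y$ yield
\[
\phi^2\dot Z(t)-\sigma\Gamma(t)\le2\int_{\{c<u<\eps(t)\}}\big(1-Z(\tau(u))\big)\dd u,
\qquad \Gamma(t):=\int_t^T\phi^2\dot Z\dd s .
\]
Suppose $Z(T)>1$. Since $Z(0)\le1$, there is a last time $t'$ with $Z(t')=1$. On $(t',T)$ the
right side is non-positive, because $\tau(u)>t$. So $\ee^{\sigma t}\Gamma$ is non-decreasing
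there. It vanishes at $T$, which gives $\Gamma\le0$ and then $\dot Z\le0$ on $(t',T)$. This
contradicts $Z(T)>1$.
\end{proof}
For a smooth schedule, \eqref{phi} is the boundary value problem
$\phi(\ddot\phi+\sigma\dot\phi)=\dot\eps$ on $[0,\tau(c)]$ with $\phi(0)=R$ and
$\dot\phi(\tau(c))=0$, provided $\eps(T)\le c<\eps(0)$. For $c\ge\eps(0)$, $\rho(c)=R$.
The central quantity of this paper is
\begin{equation}\label{W}
W=\sup\Big\{c-\frac\sigma2r^2-\frac{I(c)^2}{r^2}\ :\ c>0,\ 0<r\le\rho(c)\Big\}.
\end{equation}

\begin{theorem}\label{thm:flow}
Let $0\le\sigma\le L$, $\beta,R,T>0$, and the schedule $\mu$ be arbitrary.
\begin{enumerate}
\item The continuous-time system \eqref{flow} satisfies $F(x(T))-F(x^*)\le W$.
\item $\sup_{\alpha>0}\Ec=W$.
\end{enumerate}
Thus $W$ is the smallest valid bound that, like \eqref{old}, does not involve $\alpha$.
\end{theorem}
\begin{proof}[Proof of item (1)]
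Let $G_t=\FF(\cdot,\mu(t))+\eps(t)$. By \eqref{lip}, $G_t$ is non-increasing in $t$ and
$F\le G_t\le F+\eps(t)$. Put $V(t)=G_t(x(t))$ and $g(t)=\nabla G_t(x(t))$. For $s'<s''$,
\[
V(s'')\le G_{s'}(x(s''))=V(s')-\int_{s'}^{s''}\ip{\nabla G_{s'}(x(s))}{g(s)}\dd s .
\]
Sum this over partitions with mesh tending to zero. By Remark~\ref{rem}(1) and dominated
convergence,
\begin{equation}\label{desc}
V(s)\ge V(t)+\int_s^t\|g\|^2\qquad(s\le t).
\end{equation}

\emph{Step 1: averaging the future minorants.} Define the $\sigma$-quadratics
\[
Q_t(x)=V(t)+\ip{g(t)}{x-x(t)}+\frac\sigma2\|x-x(t)\|^2,\qquad
q_t=\frac1{\sqrt{w(t)}}\int_t^TQ_s\dd\big({-\sqrt{w(s)}}\big),\qquad q_T=Q_T .
\]
Since $Q_s\le G_s\le G_t$ for $s\ge t$, one has $q_t\le G_t$ and $q_t(0)\le\bar\eps(t)$. The
coefficients of $q_t$ are continuous on $[0,T]$ and locally Lipschitz on $[0,T)$, and
$\partial_tq_t=\lambda(q_t-Q_t)$ with $\lambda=-\dot w/(2w)>0$.

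Let $z(t)=\nabla q_t(x(t))$. Then $\dot z=\lambda(z-g)-\sigma g$. Since $\dot w=2\sigma w-1$,
\[
\frac{\mathrm d}{\mathrm dt}\big(w\|z\|^2\big)
=\dot w\|z\|^2-\dot w\ip z{z-g}-2\sigma w\ip zg=-\ip zg .
\]
Therefore the Lyapunov function $\psi(t)=q_t(x(t))-w(t)\|z(t)\|^2$ satisfies
$\dot\psi=\lambda\,(q_t(x(t))-V(t))\le0$, and $\psi(T)=V(T)\ge E$. Put
$\chi(t)=q_t(x(t))+\frac\sigma2\|x(t)\|^2$, so that $\chi(t)=q_t(0)+\ip{z(t)}{x(t)}$. For all
$t<T$, it follows that
\begin{equation}\label{key}
E\le\chi(t)-\frac\sigma2\|x(t)\|^2-w(t)\|z(t)\|^2,\qquad
\chi(t)\le\bar\eps(t)+\|z(t)\|\,\|x(t)\| .
\end{equation}

\emph{Step 2: choosing the time.} Taking $c=\eps(T)$ and $r\to0$ in \eqref{W} shows
$W\ge\eps(T)$, so assume $E>\eps(T)$. Since $\chi$ is continuous and $\chi(T)\ge E$, the time
$t=\inf\{s:\chi(s)\ge\eps(s)\}$ is less than $T$, and $c=\chi(t)$ lies in $[\eps(t),\eps(t-)]$.
Let $r=\|x(t)\|$. By \eqref{Ieps} and \eqref{key}, $I(c)\le\sqrt{w(t)}\,\|z(t)\|\,r$. If $r=0$,
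then $I(c)=0$ and $E\le c\le W$. Otherwise
\[
E\le c-\frac\sigma2r^2-\frac{I(c)^2}{r^2},
\]
and it remains to show $r\le\rho(c)$.

Let $y(s)=\|x(\min\{s,t\})\|$. For almost every $s<t$,
\[
V(s)+y\dot y+\frac\sigma2y^2=Q_s(0)\le\eps(s),\qquad
V(s)\ge c-\frac\sigma2r^2+\int_s^t\dot y^2 .
\]
The second inequality uses \eqref{desc}, $|\dot y|\le\|g\|$, and $V(t)\ge q_t(x(t))$. Together
they give $P[y](s)\le\eps(s)-c$. Since $P[y]=0$ after time $t$, Lemma~\ref{lem:rad} gives
$r\le\rho(c)$.
\end{proof}

Item (2) follows from a construction that works for both systems and for each fixed $\alpha$.
For $0<b\le\eps(0)$, let $\tau_b$ and $\rho_b$ be the functions $\tau$ and $\rho$ formed with
$\min\{\eps,b\}$ in place of $\eps$. Note that $\tau_b(u)=\tau(u)$ for $u<b$.

\begin{lemma}\label{lem:low}
Let $0<b\le\eps(0)$, $c>0$, $\nu>0$, and $0<r\le\rho_b(c)$. Put $\bar c=\max\{b,c\}$ and
$I_\nu(c)=\int_0^c\max\{\sqrt{w(\tau_b(u))},\nu\}\dd u$. Then $\Ec$, and also $\Ed$ on the
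timeline \eqref{time}, are at least
\begin{equation}\label{low}
\Big(1+\frac{2\bar c\,(\nu^{-2}+\bar cR^{-2})}{\alpha\beta}\Big)^{-1}
\Big[c-\frac\sigma2r^2-\frac{I_\nu(c)^2}{r^2}\Big].
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $\eps,\tau,\rho$ stand for $\min\{\eps,b\},\tau_b,\rho_b$. The instance first
pushes the state outward along a ray. It then holds each coordinate still until an assigned
time.

\emph{Step 1: parameters.} The integrand of $I_\nu$ is non-decreasing. Let $v$ be a
non-decreasing step function above it, with values $v_j$ on finitely many intervals $J_j$
partitioning $(0,c)$. Its integral $\hat I$ can be arbitrarily close to $I_\nu(c)$. Put
$\ell=\max\{\hat I/r^2,\sqrt{\sigma/2}\}$ and $\Lambda=\ell+\sigma/(2\ell)$. Since
$\ell+\sigma/(2\ell)$ is smallest at $\ell=\sqrt{\sigma/2}$,
\begin{equation}\label{target}
\sum_j|J_j|(1-\Lambda v_j)\ge c-\frac\sigma2r^2-\frac{\hat I^2}{r^2}.
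\end{equation}
Delete the intervals with $\Lambda v_j>1$, which are the last ones, and decrease $c$ and $\bar c$
accordingly. If none remains, the right side of \eqref{target} is negative and no instance is
needed. The deletion does not decrease $\rho(c)$, the left side of \eqref{target}, or the first
factor of \eqref{low}. It thus suffices to attain the left side of \eqref{target} up to that
factor.

Let $n$ intervals remain. Define $\kappa_j=\ell/v_j$, and define $\xi\in\R^n$ by
$\xi_j=\sqrt{|J_j|/\kappa_j}$. Then
\[
\|\xi\|\le r\le\rho:=\rho(c),\qquad
\sigma\le\ell\Lambda\le\kappa_j\le\Lambda/v_j\le\nu^{-2}.
\]

\emph{Step 2: the instance.} For $u\in J_j$, let $a(u)$ be the $j$th unit vector divided by
$\xi_j$. For $c<u<\bar c$, let $a(u)=\xi/(\rho\,\phi(\tau(u)))$, with $\phi$ from \eqref{phi}.
Put $p=\sigma\xi+\int_c^{\bar c}a\dd u$, $f=\frac\sigma2\|\cdot\|^2$, and
\[
h(x)=\int_0^{\bar c}\ip{a}{x}_+\dd u-\ip px
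=\sum_j\xi_j\big(\kappa_j(x_j)_+-\sigma x_j\big)+\int_c^{\bar c}(-\ip ax)_+\dd u .
\]
Then $F\ge0=F(0)$, so $x^*=0$ is a minimizer.

Let $H(y,\omega)=\max_{0\le\pi\le1}\{\pi y-\frac\omega2(1-\pi)^2\}$ and
$H^\flat(y,\omega)=H(y-1-\omega,\omega)$. Both are convex and $(1/\omega)$-smooth in $y$, and
$H(y,0)=y_+$. In terms of the maximizer $\pi$, their $\omega$-derivatives are $-(1-\pi)^2/2$ and
$-(1+\pi^2)/2$, which lie in $[-1,0]$. Also
\[
0\le H-H^\flat\le1+\omega,\qquad
\partial_yH=1\ \ (y\ge0),\qquad \partial_yH^\flat=0\ \ (y\le1).
\]
With $K=(\nu^{-2}+\bar cR^{-2})/\alpha$ and $b_\mu=\min\{\beta\mu,b\}$, define
\[
\hh(x,\mu)=\int_0^{b_\mu}H^\flat(\ip ax,K\mu)\dd u
+\int_{b_\mu}^{\bar c}H(\ip ax,K\mu)\dd u-\ip px .
\]
The matrix $\int_0^{\bar c}aa^\top\dd u$ has norm at most
$\max_j\kappa_j+\bar cR^{-2}\le\alpha K$. So $\hh(\cdot,\mu)$ is convex and
$(\alpha/\mu)$-smooth. Moreover, $\hh(\cdot,0)=h$, and $\hh$ is Lipschitz in $\mu$. The argument
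$K\mu$ contributes between $-K\bar c$ and $0$ to its derivative. The endpoint $b_\mu$ contributes
between $-\beta(1+K\mu)$ and $0$, and only when $\beta\mu<b$. Hence \eqref{lip} holds with
$\beta'=\beta+2K\bar c$.

\emph{Step 3: the trajectory.} Consider the linear equation
\begin{equation}\label{lin}
\dot x=-\sigma x+p-\int_{\eps(t)}^{\bar c}a\dd u,\qquad x(0)=R\xi/\rho .
\end{equation}
Its initial point has norm at most $R$. Equation \eqref{adj} with $Y=1$ reads
$\dot\phi=\sigma(\rho-\phi)+\int_{\{c<u<\eps(t)\}}\dd u/\phi(\tau(u))$. Hence the solution of
\eqref{lin} is
\[
x(t)=\frac{\phi(t)}\rho\,\xi\quad(t\le\tau(c)),\qquad
x_j(t)=\xi_j-\frac1{\xi_j}\int_{J_j}m\big((t-\tau(u))_+\big)\dd u\quad(t\ge\tau(c)).
\]
Thus $x_j(T)=\xi_j(1-\kappa_jm_j)$, where $m_j$ is the mean of $m(T-\tau(u))$ over $J_j$, and
$\sigma m_j<1$. The map $y\mapsto y-\sigma y^2/2$ increases while $\sigma y<1$ and sends $m(T-t)$
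to $w(t)$. So $m_j-\sigma m_j^2/2\le v_j^2$, and
\begin{equation}\label{coord}
\begin{split}
x_j(T)\Big[(\kappa_j-\sigma)\xi_j+\frac\sigma2x_j(T)\Big]
&=\xi_j^2\Big[\kappa_j-\frac\sigma2-\kappa_j^2\Big(m_j-\frac\sigma2m_j^2\Big)\Big]\\
&\ge|J_j|(1-\Lambda v_j)\ge0 .
\end{split}
\end{equation}
The bracket on the left equals $\xi_j[\kappa_j-\sigma+\kappa_j(1-\sigma m_j)]/2>0$. Therefore
$x_j(T)\ge0$, and $0\le x_j(t)\le\xi_j$ on all of $[0,T]$.

It follows that $0\le\ip{a(u)}{x(t)}$ for all $u$, and that $\ip{a(u)}{x(t)}\le1$ for $u<c$. If
$c<u<\eps(t)$, then $t<\tau(u)\le\tau(c)$ and
$\ip{a(u)}{x(t)}=\|\xi\|^2\phi(t)/(\rho^2\phi(\tau(u)))\le1$. Along the path, every term
$H^\flat$ therefore has slope $0$ and every term $H$ has slope $1$. So the right side of
\eqref{lin} is $-\nabla_x\FF(x(t),\mu(t))$, and $x$ solves \eqref{flow}.

On the timeline \eqref{time}, equation \eqref{lin} has constant coefficients between nodes.
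Hence $x(t_{k+1})=x(t_k)-m(t_{k+1}-t_k)\nabla_x\FF(x(t_k),\mu_k)$, and $x^{(k)}=x(t_k)$ solves
\eqref{euler}.

Finally, $F(x(T))$ is the sum over $j$ of the left sides of \eqref{coord}. The lemma follows from
\eqref{target} and Remark~\ref{rem}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}, item (2)]
Apply Lemma~\ref{lem:low} with $b=\eps(0)$ to any pair $(c,r)$ in \eqref{W}. Let $\alpha\to\infty$
and then $\nu\to0$.
\end{proof}

The same proof gives bounds in closed form. For $0\le\theta<T$, set
\begin{equation}\label{B}
B(\theta)=\frac{\frac12R^2+\int_0^\theta\ee^{\sigma t}\eps(t)\dd t+D(\theta)\bar\eps(\theta)}
{\int_0^\theta\ee^{\sigma t}\dd t+D(\theta)},\qquad
D(\theta)=2\ee^{\sigma\theta}\int_0^{T-\theta}\ee^{2\sigma s}\dd s .
\end{equation}
In particular,
\[
B(0)=\begin{cases}
\displaystyle\frac{R^2}{4T}+\int_0^T\frac{\beta\mu(t)}{2\sqrt{T(T-t)}}\dd t&(\sigma=0),\\[3mm]
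\displaystyle\frac{\sigma R^2}{2(\ee^{2\sigma T}-1)}
+\int_0^T\frac{\sigma\ee^{-2\sigma(T-t)}\,\beta\mu(t)}
{\sqrt{(1-\ee^{-2\sigma T})(1-\ee^{-2\sigma(T-t)})}}\dd t&(\sigma>0).
\end{cases}
\]

\begin{corollary}\label{cor:closed}
$W\le B(\theta)$ for every $\theta\in[0,T)$. Moreover, $B(\theta)<\Bo$ if $\theta$ is close
enough to $T$, or if $\mu$ is constant on $[\theta,T]$. If
$R^2\ge2w(0)(\eps(0)-\bar\eps(0))$, then $W=B(0)$.
\end{corollary}
\begin{proof}
Maximize \eqref{key} over $\|z\|$ and use
$\frac1{4w(\theta)}-\frac\sigma2=\frac{\ee^{\sigma\theta}}{2D(\theta)}$. This gives the first
inequality in
\begin{equation}\label{two}
D(\theta)\big(E-\bar\eps(\theta)\big)\le\frac{\ee^{\sigma\theta}}2\|x(\theta)\|^2
\le\frac{R^2}2+\int_0^\theta\ee^{\sigma t}\big(\eps(t)-E\big)\dd t .
\end{equation}
The second holds because the derivative of $\frac12\ee^{\sigma t}\|x(t)\|^2$ is
$\ee^{\sigma t}(Q_t(0)-V(t))$ and $V(t)\ge E$. So $E\le B(\theta)$ for every instance, and
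$W\le B(\theta)$ by Theorem~\ref{thm:flow}(2).

By \eqref{old}, the inequality $B(\theta)<\Bo$ is equivalent to
\[
\int_\theta^T\ee^{\sigma t}(\Bo-\eps(t))\dd t<D(\theta)(\Bo-\bar\eps(\theta)).
\]
This holds in both stated cases, since $\Bo>\eps(T)$ and
$D(\theta)\ge2\int_\theta^T\ee^{\sigma t}\dd t$. For the last claim, take $r=R$ and
$c=\bar\eps(0)+R^2/(2w(0))\ge\eps(0)$ in \eqref{W}, and use \eqref{Ieps}.
\end{proof}

\subsection{Discrete-Time System}
The closed-form bounds pass to the Euler scheme without any discretization loss.

\begin{theorem}\label{thm:disc}
For every $\sigma\ge0$ and $N\ge1$, the discrete-time system \eqref{euler} satisfies
\[
F(x^{(N)})-F(x^*)\le\min_{0\le k<N}B(t_k)<\Bo .
\]
\end{theorem}
\begin{proof}
For $k<N$, let $\eps_k=\beta\mu_k$, $\bar\eps_k=\bar\eps(t_k)$, and
$G_k=\FF(\cdot,\mu_k)+\eps_k$. At the last index, set $\eps_N=\bar\eps_N=0$ and $G_N=F$. Then
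$G_0\ge\dots\ge G_N$. Put $w_k=w(t_k)$, $r_k=\|x^{(k)}\|$, and $V_k=G_k(x^{(k)})$, and take
$g_k\in\partial G_k(x^{(k)})$. Let $Q_k\le G_k$ be the $\sigma$-quadratic with value $V_k$ and
gradient $g_k$ at $x^{(k)}$.

Fix $k<N$ and abbreviate $s=s_k$, $\zeta=1-\sigma s\in(0,1]$, and $\omega=1-2\sigma w_{k+1}$. If
$q\le G_k$ is a $\sigma$-quadratic, then $G_k-q$ is non-negative, convex, and $(\zeta/s)$-smooth.
Hence
\begin{equation}\label{coco}
V_k\ge q(x^{(k)})+\frac s{2\zeta}\|g_k-\nabla q(x^{(k)})\|^2 .
\end{equation}
The timeline \eqref{time} gives
\[
w_k=\zeta^2w_{k+1}+\frac{s(1+\zeta)}2,\qquad
w_k-w_{k+1}=\frac{s(1+\zeta)\omega}2,\qquad 1-2\sigma w_k=\zeta^2\omega .
\]
Define $q_N=Q_N$ and $q_k=(1-\lambda_k)q_{k+1}+\lambda_kQ_k$, where
\[
\lambda_k=\frac{s\zeta\omega}{2w_k}=\frac\zeta{1+\zeta}\Big(1-\frac{w_{k+1}}{w_k}\Big)
\le1-\sqrt{\frac{w_{k+1}}{w_k}}=:\lambda_k' .
\]
Note that $\bar\eps_k=(1-\lambda'_k)\bar\eps_{k+1}+\lambda'_k\eps_k$ and
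$\bar\eps_{k+1}\le\eps_k$. Backward induction then gives $q_k\le G_k$ and $q_k(0)\le\bar\eps_k$.

Let $z_k=\nabla q_k(x^{(k)})$ and $\psi_k=q_k(x^{(k)})-w_k\|z_k\|^2$. With
$y=\nabla q_{k+1}(x^{(k)})$ and $d=g_k-y$, one has $z_k=y+\lambda_kd$ and
$z_{k+1}=\zeta y-\sigma sd$. By \eqref{coco} with $q=q_{k+1}$,
\[
\psi_k-\psi_{k+1}\ge\frac{\lambda_ks}{2\zeta}\|d\|^2+s\ip y{y+d}-\frac{\sigma s^2}2\|y+d\|^2
-w_k\|y+\lambda_kd\|^2+w_{k+1}\|\zeta y-\sigma sd\|^2 .
\]
The coefficients of $\|y\|^2$, $\ip yd$, and $\|d\|^2$ on the right are
\[
\frac{s(1+\zeta)}2-w_k+\zeta^2w_{k+1},\qquad s\zeta\omega-2w_k\lambda_k,\qquad
\frac{s^2\omega}{4w_k}\big(1-2\sigma w_k-\zeta^2\omega\big).
\]
All three vanish, so $\psi_k\ge\psi_N=E$. Therefore \eqref{key} holds at each node, with $x^{(k)}$,
$z_k$, and $\chi_k=q_k(x^{(k)})+\frac\sigma2r_k^2$. This gives the first inequality of
\eqref{two} at $\theta=t_k$.

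Next, $V_k^+:=V_k-\frac{s_k}2\|g_k\|^2\ge G_k(x^{(k+1)})\ge V_{k+1}$, so $V_k^+\ge E$. Expanding
$r_{k+1}^2$ and using $Q_k(0)\le\eps_k$ gives
\begin{equation}\label{rad}
\tfrac12r_{k+1}^2\le\tfrac12(1-\sigma s_k)r_k^2+s_k(\eps_k-V_k^+).
\end{equation}
Multiplying by $\eta_{k+1}$ and summing gives the second inequality of \eqref{two}. Thus
$E\le B(t_k)$. Finally, $B(t_{N-1})<\Bo$ by Corollary~\ref{cor:closed}.
\end{proof}

For $\sigma>0$, the next section shows that $B(0)$ is already asymptotically sharp. For
$\sigma=0$, a discrete counterpart of \eqref{W} is used.

\begin{theorem}\label{thm:disc0}
Let $\sigma=0$ and $\Delta=\sqrt{\beta\mu_0s_0}$. The discrete-time system \eqref{euler} satisfies
\[
F(x^{(N)})-F(x^*)\le U:=\sup_{c>0}\Big\{c-\frac{I(c)^2}{(\rho(c)+2\Delta)^2}\Big\}.
\]
\end{theorem}
\begin{proof}
Keep the notation of the preceding proof. Since $I(c)\le c\sqrt T$, $U$ is positive, so assume
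$E>0$. By \eqref{key} at the nodes, $\chi_k\ge E$ and
\begin{equation}\label{sq}
r_k\sqrt{\chi_k-E}\ge\sqrt{w_k}\,(\chi_k-\bar\eps_k)\qquad(0\le k\le N).
\end{equation}
Let $n\le N$ be the first index with $\chi_n\ge\eps_n$. Put $c=\min\{\chi_n,\eps_{n-1}\}>0$, where
$\eps_{-1}=+\infty$.

\emph{Step 1: $r_k\le\rho(c)+\Delta$ for $k\le n$.} Inequality \eqref{coco} can be written as
$V_k^+\ge q(x^{(k+1)})+\frac{s_k}2\|\nabla q\|^2$. The choice $q=Q_{k+1}$, with $s_k\ge s_{k+1}$,
gives $V_k^+\ge V_{k+1}^++s_{k+1}\|g_{k+1}\|^2$. The choice $q=q_n$ gives $V^+_{n-1}\ge c$. With
\eqref{rad}, these imply
\begin{equation}\label{dP}
\frac{r_{k+1}^2-r_k^2}{2s_k}+\sum_{k<j<n}\frac{(r_{j+1}-r_j)^2}{s_j}\le\eps_k-c\qquad(k<n).
\end{equation}
In particular, $r_{k+1}-r_k\le2\Delta$.

Let $y$ interpolate the values $r_k-\Delta$ linearly at $t_0,\dots,t_n$ and be constant afterward.
On an interval $(t_k,t_{k+1})$ where $y$ increases,
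\[
y\dot y+\int_t^{t_{k+1}}\dot y^2=\frac{r_{k+1}-r_k}{s_k}\,(r_{k+1}-\Delta)
\le\frac{r_{k+1}^2-r_k^2}{2s_k}.
\]
So $P[y]\le\eps-c$ there, by \eqref{dP}. Now let $\hat y(t)=\max\{R,\max_{[0,t]}y\}$, which is
piecewise linear and has slope at most $|\dot y|$. Where $\hat y$ increases, it equals $y$ and
$P[\hat y]\le P[y]$. Where it is constant, $P[\hat y]$ is either zero or at most its value at the
start of the next increasing piece. As $\eps$ is non-increasing, $P[\hat y]\le(\eps-c)_+$ almost
everywhere. Lemma~\ref{lem:rad} proves the claim.

\emph{Step 2.} It suffices to prove $(\rho(c)+2\Delta)\sqrt{c-E}\ge I(c)$. By \eqref{Ieps},
$I(c)=\sqrt{w_n}(c-\bar\eps_n)$; for $n=N$, both sides are zero. If $c=\chi_n$, the inequality
follows from \eqref{sq} and Step 1.

Otherwise $\chi_{n-1}<c=\eps_{n-1}<\chi_n$, and \eqref{Ieps} also applies at $t_{n-1}$. Hence
\[
(\rho(c)+\Delta)\sqrt{\chi_k-E}\ge I(c)+\sqrt{w_k}\,(\chi_k-c)\qquad(k=n-1,n).
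\]
Write $c=\pi\chi_{n-1}+(1-\pi)\chi_n$ with $0<\pi<1$. Concavity of the square root gives
\[
(\rho(c)+\Delta)\sqrt{c-E}\ge I(c)-(\sqrt{w_{n-1}}-\sqrt{w_n})\,\pi(c-\chi_{n-1})
\ge I(c)-\sqrt{s_0}\,(c-E).
\]
Since $c-E\le\eps_0$, the last term is at most $\Delta\sqrt{c-E}$ in absolute value.
\end{proof}

\section{Comparison of the Two Systems}
\subsection{Asymptotic Worst Case}
The correspondence between the two systems in \cite{TNT} compares their upper bounds. The next
theorem compares their true worst cases. All parameters, including $\alpha$, are now fixed.

\begin{theorem}\label{thm:asym}
Fix an infinite schedule with $\mu(t)\to0$, and let $T\to\infty$. In the discrete case, assume
$\sum_ks_k=\infty$ and let $T=t_N$. Let $\mathcal E$ denote either $\Ec$ or $\Ed$.
\begin{enumerate}
\item If $\int_0^\infty\ee^{2\sigma t}\mu(t)\dd t=\infty$, then $\mathcal E\sim W$. If in addition
$\sigma>0$, then $\mathcal E\sim B(0)\sim\bar\eps(0)$.
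\item If $\int_0^\infty\ee^{2\sigma t}\mu(t)\dd t<\infty$, then $\mathcal E=\Theta(1/T)$ for
$\sigma=0$, and $\mathcal E=\Theta(\ee^{-2\sigma T})$ for $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For fixed $u>0$, $\tau(u)$ stays bounded as $T\to\infty$. Since $\Ec\le W$, the lower bounds from
Lemma~\ref{lem:low} apply to $W$ as well as to $\mathcal E$.

\emph{The case $\sigma>0$.} For $0<b\le\eps(0)$, let
\[
S(b)=b-\sqrt{2\sigma}\,I(b)=\int_0^b\Big(1-\sqrt{1-\ee^{-2\sigma(T-\tau(u))}}\Big)\dd u .
\]
Since $y/2\le1-\sqrt{1-y}\le y$ on $[0,1]$, the number $\ee^{2\sigma T}S(b)$ lies within a factor
two of
\[
\int_0^b\ee^{2\sigma\tau(u)}\dd u=b+2\sigma\int_0^T\ee^{2\sigma t}\min\{\eps(t),b\}\dd t .
\]
Likewise, $S(\eps(0))=S(b)+\mathcal O(\ee^{-2\sigma T})$. By \eqref{Ieps} and $2\sigma w(0)\le1$,
$\bar\eps(0)\le S(\eps(0))$. Corollary~\ref{cor:closed} and Theorem~\ref{thm:disc} therefore give
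\begin{equation}\label{up}
\max\{\mathcal E,W\}\le B(0)=\bar\eps(0)+\mathcal O(\ee^{-2\sigma T})
\le S(b)+\mathcal O(\ee^{-2\sigma T}).
\end{equation}
This proves the upper bound in item (2). The instance $f=\frac\sigma2\|\cdot\|^2$, $h=\hh=0$ proves
the lower bound.

In item (1), $\ee^{2\sigma T}S(b)\to\infty$. Take $b\le\sigma R^2$, $\nu<1/\sqrt{2\sigma}$, $c=b$,
and $r^2=\sqrt{2/\sigma}\,I_\nu(b)\le b/\sigma\le R^2$. The bracket in \eqref{low} is then
\[
b-\sqrt{2\sigma}\,I_\nu(b)\ge(1-\sqrt{2\sigma}\,\nu)S(b).
\]
Compare with \eqref{up}, and let $T\to\infty$, then $b\to0$, and then $\nu\to0$.

\emph{The case $\sigma=0$.} In item (2), the upper bound follows from $\mathcal E\le\Bo$. For the
lower bound, use Lemma~\ref{lem:low} with $b=\eps(0)$, $\nu=\sqrt T$, $r=R$, and $c=R^2/(2T)$. The
bracket equals $R^2/(4T)$, and the first factor stays away from zero.

In item (1), $\max\{\mathcal E,W\}\le U$, where $\Delta=0$ is taken for the flow. Fix
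$\delta\in(0,1)$ and $b\in(0,\eps(0)]$. Choose $c=c_T$ whose value in the definition of $U$ is at
least $(1-\delta)U>0$. By \eqref{phi},
\[
\int_0^T(\eps-c)_+\dd t\le\rho(c)^2,\qquad \phi(t)\le R+\frac{\eps(0)}R\min\{t,\tau(c)\}.
\]
For a fixed $c_0>0$ and $c\ge c_0$, $\rho(c)$ is thus bounded, while
$I(c)\ge\frac c2\sqrt{T-\tau(c_0/2)}$. Such $c$ have a negative value for large $T$. Hence
$c_T\to0$, and so $\rho(c_T)\to\infty$.

Next, let $y=R+(\phi-\phi(\tau(b)))_+$. After time $\tau(b)$, $P[y]\le P[\phi]=(\eps-c)_+$. Before
that time, $P[y]=\int_{\tau(b)}^T\dot\phi^2\le(b-c)_+$. Lemma~\ref{lem:rad}, applied to
$\min\{\eps,b\}$, gives $\rho_b(c)\ge\rho(c)-\eps(0)\tau(b)/R$. For large $T$, therefore,
\[
r:=\rho_b(c)\ge(1-\delta)(\rho(c)+2\Delta),\qquad c\le\min\{b,\delta^2R^2\}.
\]
Apply Lemma~\ref{lem:low} with $\nu=1$ to the pair $(\vartheta c,r)$, where
$\vartheta=(1-\delta)^4$. Convexity gives $I_1(\vartheta c)\le\vartheta(I(c)+c)$. Also,
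$(I(c)+c)^2\le I(c)^2/(1-\delta)+c^2/\delta$ and $r\ge R$. So the bracket in \eqref{low} is at
least
\[
\vartheta\Big[c-\frac{c^2}{\delta R^2}-\frac{\vartheta I(c)^2}{(1-\delta)r^2}\Big]
\ge\vartheta(1-\delta)\Big[c-\frac{I(c)^2}{(\rho(c)+2\Delta)^2}\Big]\ge(1-\delta)^6U .
\]
The first factor of \eqref{low} tends to one as $b\to0$. Letting $b\to0$ and $\delta\to0$ gives
$\mathcal E\sim U\sim W$.
\end{proof}

\subsection{Rates for Standard Smoothing Parameter Sequences}
\begin{corollary}\label{cor:rates}
Consider \eqref{euler} with $s_k=1/L_k$.
\begin{enumerate}
\item Let $\sigma>0$, $\mu_k=\mu_0/(k+1)$, and $\gamma=\sigma\mu_0/\alpha$. Then
\[
\Ed=\begin{cases}
\Theta(N^{-2\gamma})&(\gamma<1/2),\\[1mm]
(1+o(1))\,\dfrac{\beta\mu_0\log N}{2N}&(\gamma=1/2),\\[3mm]
(1+o(1))\,\dfrac{\beta\mu_0}{2N}\displaystyle\int_0^1\frac{y^{-1/(2\gamma)}}{\sqrt{1-y}}\dd y
&(\gamma>1/2).
\end{cases}
\]
In comparison, $\Bo=\Theta(N^{-\gamma})$ for $\gamma<1$ and $\Bo=\Theta(N^{-1}\log N)$ for
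$\gamma=1$.
\item Let $\sigma=0$ and $\mu_k=\mu_0/\sqrt{k+1}$. Then
$\Ed\sim\dfrac{\beta\mu_0\log N}{4\sqrt N}\sim\dfrac{\Bo}2$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Since $\sigma s_k=\gamma/(k+1)+\mathcal O(k^{-2})$, there is $C>0$ with
$\ee^{\sigma t_k}\sim Ck^\gamma$. So $\eps(t)\sim\beta\mu_0C^{1/\gamma}\ee^{-\sigma t/\gamma}$.
This gives the orders of $\Bo$, and shows that the integral in Theorem~\ref{thm:asym} is finite
exactly when $\gamma<1/2$. For $\gamma\ge1/2$, the substitution $y=\ee^{-2\sigma(T-t)}$ gives
\[
\bar\eps(0)=(1+o(1))\frac{\beta\mu_0}{2N}\int_{\ee^{-2\sigma T}}^1
\frac{y^{-1/(2\gamma)}}{\sqrt{1-y}}\dd y+\mathcal O(N^{-2\gamma}).
\]
The claim follows from Theorem~\ref{thm:asym}.

(2) Here $T\sim2\mu_0\sqrt N/\alpha$ and $\eps(t)\sim A/t$ with $A=2\beta\mu_0^2/\alpha$, so
$\Bo\sim A\log T/T$. By Theorem~\ref{thm:asym}, it suffices to show $W\sim A\log T/(2T)$.
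Splitting the integral in $B(0)$ at $\delta T$ and letting $\delta\to0$ gives
$W\le B(0)\le(1+o(1))A\log T/(2T)$.

Conversely, fix $0<A_1<A_2<A$. Choose $t'>0$ with $\eps(t)\ge A_2/t$ for $t\ge t'$, and $M\ge R$
with $A_1+A_1^2/M^2<A_2$. Put $c=A\log T/T$ and $t''=T/\log^2T$. Let
\[
y(t)=R-M+\sqrt{M^2+2A_1\log(t/t')}\qquad(t'\le t\le t''),
\]
extended continuously by constants. Then $P[y](t)\le(A_1+A_1^2/M^2)/\max\{t,t'\}$ for $t<t''$, and
$P[y]=0$ afterward. Since $ct''\to0$, $P[y]\le(\eps-c)_+$ for large $T$. Lemma~\ref{lem:rad} gives
$\rho(c)^2\ge(2A_1-o(1))\log T$. Hence
\[
W\ge c-\frac{c^2T}{\rho(c)^2}\ge c\Big(1-\frac A{2A_1}-o(1)\Big).
\]
Letting $A_1\to A$ completes the proof.
\end{proof}

Item (2) shows that the logarithm in Corollary 3 of \cite{TNT} cannot be removed under
Definition~\ref{def}. It can be removed if $\hh$ is jointly convex in $(x,\mu)$. This holds for
the square-root, Huber, and log-sum-exp approximations, and for non-negative combinations of
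their compositions with affine maps. The proof below adapts a cancellation known from
accelerated adaptive smoothing \cite{TD17}.

\begin{proposition}
In the setting of Corollary~\ref{cor:rates}(2), if $\hh$ is jointly convex, then
\[
F(x^{(N)})-F(x^*)\le\frac{R^2}{2t_N}+\frac{\beta\mu_0}{\sqrt N}=\mathcal O(N^{-1/2}).
\]
\end{proposition}
\begin{proof}
Let $d_k=-\nabla_\mu\hh(x^{(k)},\mu_k)\ge0$ and
$\Phi_k=\FF(x^{(k+1)},\mu_k)\le\FF(x^{(k)},\mu_k)-\frac{s_k}2\|g_k\|^2$. Evaluate the tangent plane
of $\FF$ at $(x^{(k)},\mu_k)$ at the points $(x^*,0+)$ and $(x^{(k)},\mu_{k-1})$. This gives
\[
s_k(\Phi_k+\mu_kd_k)\le\tfrac12(r_k^2-r_{k+1}^2),\qquad
\Phi_k-\Phi_{k-1}\le d_k(\mu_{k-1}-\mu_k).
\]
Adding $t_k$ times the second inequality to the first, where terms with the factor $t_0=0$ are
omitted, yields
\[
t_{k+1}\Phi_k-t_k\Phi_{k-1}\le\tfrac12(r_k^2-r_{k+1}^2)+d_k(t_k\mu_{k-1}-t_{k+1}\mu_k).
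\]
The ratio $t_k/\sqrt k$ is a running weighted mean of the increasing sequence
$s_j/(\sqrt{j+1}-\sqrt j)$. So $t_k\mu_{k-1}$ increases, and the last term is non-positive.
Summation gives $\Phi_{N-1}\le R^2/(2t_N)$, and $E\le\Phi_{N-1}+\beta\mu_{N-1}$.
\end{proof}

\section{Concluding Remarks}
This paper replaced the continuous-time bound of \cite{TNT} by the best possible bound in the
same data, and strictly improved the discrete-time bound under the same assumptions. For fixed
parameters, the flow and the Euler scheme were shown to have worst cases of the same order, with
the same leading constant whenever $\int_0^\infty\ee^{2\sigma t}\mu(t)\dd t$ diverges. As usual in
performance estimation, the hard instances and their dimension may depend on the horizon. The
exact worst case for a prescribed $\alpha$ and a finite horizon is not determined here, and
neither is the leading constant in Theorem~\ref{thm:asym}(2).

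\end{document}
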